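\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\Var{{\rm Var}}
\def\F{{\rm F}}
\def\op{{\rm op}}
\def\bA{{\bf A}}
\def\bB{{\bf B}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}

\begin{document}
\begin{center}
{\bf\Large Estimation of Subgraph Densities in Networks\\ with Dependent Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Corrections of subgraph densities for measurement error assume that errors on different vertex pairs are independent, or nearly so. Many networks, however, are built from measurements taken at the vertices, and one faulty measurement then affects many pairs. We determine how many independent replicates of a network are needed in this situation. The usual marginal error model is retained, and the dependence within a replicate is arbitrary apart from a covariance bound that admits vertex effects. The number needed is exactly the maximum degree $\Delta$ of the subgraph if the error rates are known, and $\max(\Delta,3)$ if they are not. With fewer replicates consistent estimation is impossible, and this is so below $\Delta$ however small the error rates are. At the threshold, a single estimated network recovers every estimable subgraph density at a polynomial rate. With at most one further replicate, a moment estimator based on a proper edge colouring attains the minimax rate, and it yields uniformly valid confidence intervals under vertex-driven noise. With known rates, the normalized adjacency spectrum can be estimated from two replicates, whereas no fixed number suffices for the normalized degree distribution.
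\end{abstract}

\section{Introduction}

The edges of a network are seldom measured one at a time. In a coexpression network, one expression profile enters every correlation involving that gene. In a contact network, one sensor records all the contacts of the person wearing it. In a survey, one respondent reports on many ties. Errors on pairs that share a vertex are therefore dependent by construction, and batch effects may link more distant pairs as well.

The statistical theory of noisy networks has largely set this dependence aside. Balachandran, Kolaczyk and Viles (2017) studied how edge errors propagate to observed counts, allowing weak dependence in the case of edge counts. Chang, Kolaczyk and Yao (2022), whose work is our starting point, showed that under independent errors three replicates suffice for inference on \emph{every} subgraph density, and that one suffices if the error rates are known. They noted that their estimators of the edge density and the error rates tolerate some dependence. Li, Sussman and Kolaczyk (2020) applied the method to the branching factor and left a characterization of the admissible dependence open. MacDonald and Kolaczyk (2026) allow the underlying network to evolve between replicates; they retain independence across pairs and list its removal among the natural extensions. We know of no earlier result that says which subgraph densities remain estimable under general dependence.

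Here we answer that question. Theorem~\ref{tm:main} states that, with known error rates, $r$ replicates determine the density of a subgraph if and only if none of its vertices has degree above $r$. Unknown rates impose the single further requirement $r\ge3$. Thus three replicates are still enough for the clustering coefficient and for all motifs on four vertices, but they are not enough for a star with four edges. The law applies once the dependence is as strong as that created by vertex effects, and it ceases to apply below that scale.

Three constructions underlie the result. The first is a pair of models that produce exactly the same data and have different densities of all subgraphs with a high-degree vertex. The second is an estimator that reads adjacent edges of the subgraph from different replicates. It is rate optimal, but it requires a proper edge colouring, for which $\Delta$ colours are not always enough. The third closes this gap. It shows that any two networks compatible with the data have nearly the same spectrum, signs included, and nearly the same densities of low-degree subgraphs.

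Several ingredients have earlier sources. Multiplying independent measurements to estimate a product of means is classical for errors in variables (e.g., Hausman et al., 1991). The idea that $r$ repeated observations reveal only $r$ moments of a mixing law is familiar from binomial mixtures (e.g., Teicher, 1963). Our impossibility proof uses a parity device of the kind introduced by Cai, F\"urer and Immerman (1992). Roberson (2022) used such a device to show that homomorphism counts from graphs of bounded degree do not determine those from graphs of larger degree. That is the noiseless counterpart of our lower bound, which must in addition match the full law of the data while preserving the error rates on every pair.

Section 2 sets out the model and the main theorem. Section 3 gives the impossibility results and treats the error rates. Section 4 develops the estimators and confidence intervals, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

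\section{Notation, assumptions, and main result}

\subsection{Networks with dependent noise}

Let $\bA=(A_{i,j})_{p\times p}$ be the adjacency matrix of a fixed simple undirected graph. Put $N=p(p-1)/2$ and $\delta=N^{-1}\sum_{i<j}A_{i,j}$. We observe independent copies $\bY^{(1)},\ldots,\bY^{(r)}$ of a random adjacency matrix $\bY$ satisfying
\begin{equation}\label{eq:marg}
\mathbb{P}(Y_{i,j}=1)=\alpha\ \text{ if }A_{i,j}=0,\qquad
\mathbb{P}(Y_{i,j}=0)=\beta\ \text{ if }A_{i,j}=1,
\end{equation}
for $i<j$. Write $\kappa=1-\alpha-\beta$. This is the marginal model of Chang et al.\ (2022). In place of their independence assumption we impose the following.

\begin{assumption}\label{as:1}
For all real weights $w_{i,j}$,
\[
\Var\Big(\frac1N\sum_{i<j}w_{i,j}Y_{i,j}\Big)\le\frac{\rho}{N}\sum_{i<j}w_{i,j}^2\,.
\]
\end{assumption}

Equivalently, the covariance matrix of $(Y_{i,j})_{i<j}$ has no eigenvalue above $\rho N$. Nothing is assumed about higher moments. Independent errors satisfy the assumption with $\rho=1/N$, and $\rho\to0$ says only that weighted edge densities obey a law of large numbers. The leading example is noise that is dissociated in the sense of McGinley and Sibson (1975), which we call \emph{vertex-driven}.

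\begin{assumption}\label{as:2}
For any disjoint vertex sets $I$ and $I'$, the arrays $(Y_{i,j})_{i,j\in I}$ and $(Y_{i,j})_{i,j\in I'}$ are independent.
\end{assumption}

This holds whenever $Y_{i,j}$ is a function of independent disturbances attached to $i$, to $j$ and to the pair. Each entry is then correlated with at most $2p-3$ entries, itself included, so Assumption~\ref{as:1} holds with $\rho=1/p$.

\subsection{Subgraph density and minimax risk}

A \emph{pattern} consists of a simple graph $H$ on $\{1,\ldots,v\}$, with $k\ge1$ edges and no isolated vertices, and a label $\tau_e\in\{0,1\}$ for each edge $e$. Let $\psi_e(x)=x$ if $\tau_e=1$ and $\psi_e(x)=1-x$ if $\tau_e=0$. The density of the pattern is
\begin{equation}\label{eq:C}
C=C(\bA)=\frac{(p-v)!}{p!}\sum_{i_1,\ldots,i_v\ {\rm distinct}}\ \prod_{e=\{u,w\}\in E(H)}\psi_e(A_{i_u,i_w})\,.
\end{equation}
Thus $H$ records the pairs whose status is prescribed, whether present or absent. Let $\Delta$ be the maximum degree of $H$. Let $\chi'$ be the least number of colours in a proper edge colouring of $H$, that is, one in which edges sharing a vertex have different colours. Vizing (1964) proved that $\Delta\le\chi'\le\Delta+1$, and K\H{o}nig's theorem gives $\chi'=\Delta$ for bipartite $H$.

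For a simple graph $F$, let $t_F(\bA)$ be the proportion of all maps $V(F)\to\{1,\ldots,p\}$ that send edges to edges. Expanding (\ref{eq:C}) shows that, up to $O(1/p)$, the density $C$ is a fixed linear combination of the $t_F$ with $F\subseteq H$, in which $t_H$ has coefficient $\pm1$.

Fix $c_0\in(0,1/4]$. A model consists of a matrix $\bA$ with $c_0\le\delta\le1-c_0$ and a law of $\bY$ satisfying (\ref{eq:marg}) and Assumption~\ref{as:1}, where $\alpha,\beta\ge0$ and $\kappa\ge c_0$. For \emph{known rates} we consider all models with a given pair $(\alpha,\beta)\ne(0,0)$. For \emph{unknown rates} we consider all models. In either case put
\[
R_p=\inf_{\widehat C}\ \sup_{\rm models}\E(\widehat C-C)^2,\qquad
(r_0,r_1)=\begin{cases}(\Delta,\ \chi')&\text{for known rates},\\
(\max\{\Delta,3\},\ \max\{\chi',3\})&\text{for unknown rates}.\end{cases}
\]
The pattern and $r$ stay fixed as $p\to\infty$. The letters $c$ and $K$ denote positive constants that do not depend on $p$, on $\rho$, or on the model within the class considered.

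\subsection{The number of replicates}

\begin{theorem}\label{tm:main}
Let $c_1/p\le\rho\le1$ for some constant $c_1>0$. For all large $p$:
\begin{itemize}
\item[{\rm(i)}] if $r<r_0$, then $R_p\ge c$;
\item[{\rm(ii)}] if $r\ge r_0$, then $R_p\le K\rho^{\gamma}$ with $\gamma=10^{-k}$;
\item[{\rm(iii)}] if $r\ge r_1$, and in particular if $r>r_0$, then $c\rho\le R_p\le K\rho$.
\end{itemize}
Hence, when $\rho\to0$, uniformly consistent estimation is possible if and only if $r\ge r_0$. The same statements hold with $\rho=1/p$ if only models satisfying Assumption {\rm\ref{as:2}} are allowed.
\end{theorem}

Table~\ref{tab1} lists the values for some common summaries.

\begin{table}[h]
\centering
\caption{Replicates necessary and sufficient for consistency ($r_0$), and sufficient for the minimax rate ($r_1$).}\label{tab1}
\vspace{1ex}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Known rates}&\multicolumn{2}{c}{Unknown rates}\\
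Pattern&$r_0$&$r_1$&$r_0$&$r_1$\\ \hline
Edge&1&1&3&3\\
Longer path, even cycle&2&2&3&3\\
Odd cycle, induced motif on 3 vertices&2&3&3&3\\
Induced motif on 4 vertices&3&3&3&3\\
Induced motif on 5 vertices&4&5&4&5\\
Star with $d\ge3$ edges&$d$&$d$&$d$&$d$
\end{tabular}
\end{table}

\section{Limits to estimation}

\subsection{Difficulty caused by vertex effects}

Suppose that each vertex is recorded with probability $q$, independently of the others, and that a true edge is seen when both of its ends are recorded. Then $\alpha=0$ and $1-\beta=q^2$. If all $\tau_e=1$, the known-rate estimator of Chang et al.\ (2022) has mean $q^{v-2k}C$. As a result it inflates the clustering coefficient by the factor $1/(1-\beta)$, and averaging it over replicates does not help. At the value $\beta=0.232$ estimated in their coexpression study, this factor is $1.30$. We do not suggest that those data follow this mechanism. The example shows that dependence can matter as much as the correction itself.

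The next result shows that, with too few replicates, the difficulty affects every estimator.

\begin{theorem}\label{tm:imp}
Fix $r\ge1$, $\epsilon\in(0,1)$, $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1$. There are numbers $1-\epsilon\le\mu_d^-\le\mu_d^+\le1$, $d\ge1$, with $\mu_d^-=\mu_d^+$ if and only if $d\le r$, that have the following property. For every $p\ge1/\epsilon$ and every $p\times p$ adjacency matrix $\bB$, there are two priors $\Pi^\pm$ on the pair consisting of $\bA$ and the law of $\bY$ such that:
\begin{itemize}
\item[{\rm(a)}] almost surely, $\bA$ is a subgraph of $\bB$, and {\rm(\ref{eq:marg})}, Assumption {\rm\ref{as:2}} and Assumption {\rm\ref{as:1}} with $\rho=\epsilon/p$ all hold;
\item[{\rm(b)}] $(\bY^{(1)},\ldots,\bY^{(r)})$ has the same marginal law under $\Pi^+$ and $\Pi^-$;
\item[{\rm(c)}] under $\Pi^\pm$, for every fixed $F$ without isolated vertices,
\[
t_F(\bA)=t_F(\bB)\prod_{u\in V(F)}\mu^\pm_{\deg(u)}+O_p(p^{-1/2})\,.
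\]
\end{itemize}
\end{theorem}

Since $\bB$ and $\epsilon$ are arbitrary, the ambiguity occurs near every network in which the subgraph has positive density.

\begin{remark}
With known rates, $\beta>0$, $\rho\to0$ as in Theorem~\ref{tm:main} and no restriction on $\delta$, the same law holds for every polynomial in subgraph densities. Such a polynomial can be written as $\sum_Fc_Ft_F$, with $c_F\ne0$, over nonisomorphic graphs without isolated vertices. It is consistently estimable if and only if every $F$ has maximum degree at most $r$. Sufficiency follows from Section 4. For necessity, the functions $t_F$ are linearly independent (Lov\'asz, 2012, Chapter 5). So the difference between the two values given by (c) is nonzero at some graph, and we take $\bB$ to be a blow-up of that graph.
\end{remark}

\begin{remark}\label{rem:deg}
The $(r+1)$-th moment of the empirical distribution of the degrees, each divided by $p$, is $t_F$ for a star with $r+1$ edges. Hence no fixed number of replicates estimates this distribution consistently in Wasserstein distance.
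\end{remark}

\subsection{Recovering unknown error rates}\label{se:rates}

For $d=1,2,3$, let
\[
\hat m_d=\frac1N\sum_{i<j}\prod_{s=1}^dY^{(s)}_{i,j},\qquad m_d=\E\hat m_d=(1-\delta)\alpha^d+\delta(1-\beta)^d .
\]
Up to a linear transformation, $m=(m_1,m_2,m_3)$ is the vector of moments used by Chang et al.\ (2022). The numbers $\alpha<1-\beta$ are the roots of
\[
(m_2-m_1^2)x^2-(m_3-m_1m_2)x+m_1m_3-m_2^2=0 .
\]
The leading coefficient $\delta(1-\delta)\kappa^2$ and the gap $\kappa$ between the roots are bounded away from zero. So $(\alpha,\beta)$ is a smooth function of $m$ near the compact set of possible values of $m$. Multiplying this function by a cutoff gives a smooth, compactly supported map
\[
\Gamma:\mathbb{R}^3\to\{(x,y)\in[-1,1]^2:x+y\le1-c_0/2\}
\]
with $\Gamma(m)=(\alpha,\beta)$ for every model. Put $(\hat\alpha,\hat\beta)=\Gamma(\hat m)$.

\begin{proposition}\label{pn:rates}
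Let the rates be unknown and $1/N\le\rho\le1$. If $r\ge3$, then $\E\{(\hat\alpha-\alpha)^2+(\hat\beta-\beta)^2\}\le K\rho$. If $r\le2$, then $R_p\ge c$ for every pattern and all large $p$.
\end{proposition}

\section{Inference for subgraph densities}

Let $\bX^{(s)}$ have zero diagonal and entries $X^{(s)}_{i,j}=(Y_{i,j}^{(s)}-\alpha)/\kappa$ for $i\ne j$, so that $\E\bX^{(s)}=\bA$. If the rates are unknown, we substitute $(\hat\alpha,\hat\beta)$ in this definition. If they are known, none of the upper bounds below uses the restriction on $\delta$.

\subsection{Estimation by edge colouring}

Let $r\ge r_1$, and choose a proper edge colouring $s:E(H)\to\{1,\ldots,r\}$. Reading each edge from the replicate given by its colour, define
\begin{equation}\label{eq:Chat}
\widehat C=\frac{(p-v)!}{p!}\sum_{i_1,\ldots,i_v\ {\rm distinct}}\ \prod_{e=\{u,w\}\in E(H)}\psi_e\big(X^{(s(e))}_{i_u,i_w}\big)\,.
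\end{equation}
This takes $O(p^v)$ operations and requires no knowledge of the dependence or of $\rho$.

\begin{theorem}\label{tm:col}
Let $r\ge r_1$ and $1/N\le\rho\le1$. For all large $p$, $\E(\widehat C-C)^2\le K\rho$ in every model, and $R_p\ge c\rho$. Over the models satisfying Assumption {\rm\ref{as:2}}, the minimax risk is at least $c/p$, and $\widehat C$ is unbiased if the rates are known.
\end{theorem}

Under Assumption~\ref{as:1}, edges of the same colour in (\ref{eq:Chat}) need not be independent, and the covariance bound alone controls their joint effect. For $\rho=1/N$ we recover the rate $N^{-1/2}$ of Chang et al.\ (2022), now for errors that are merely uncorrelated.

\subsection{Estimation with the minimal number of replicates}

If $\chi'=\Delta+1$ and $r=\Delta$, the estimator (\ref{eq:Chat}) is not available. For example, two replicates give estimates of the densities of even cycles. These determine the absolute values of the eigenvalues of $\bA$, but the triangle density also depends on their signs. We therefore estimate the network itself, by requiring it to satisfy a list of matrix identities that $\bA$ satisfies approximately.

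Write $a=\bA/p$ and $x_s=\bX^{(s)}/p$, and let $J$ be the $p\times p$ matrix with all entries $1/p$. For $p\times p$ matrices $M_1,\ldots,M_d$, let $S(M_1,\ldots,M_d)$ be the $d$-way array with entries
\[
p^{d/2-1}\sum_{i=1}^pM_1(i,j_1)\cdots M_d(i,j_d)\,.
\]
Denote by $\|\cdot\|_\F$ the Frobenius norm of a matrix or array. Given an adjacency matrix $\bB$, put $b=\bB/p$. Let $D(b)$ be the largest of the numbers
\begin{equation}\label{eq:D1}
\|L(x_s-b)R\|_\F\,,\qquad 1\le s\le r,\quad L,R\in\{J,b\}\cup\{x_t:t\ne s\},
\end{equation}
and, if $r\ge3$, of the numbers
\begin{equation}\label{eq:D2}
\|S(x_1y_1,\ldots,x_dy_d)-S(by_1,\ldots,by_d)\|_\F\,,\qquad1\le d\le r,
\end{equation}
where $y_2=x_3$ and $y_s=x_2$ for $s\neq2$. Let $\widehat\bA$ minimize $D(\bB/p)$ over all adjacency matrices. Write $\lambda_1\ge\cdots\ge\lambda_p$ for the ordered eigenvalues of a symmetric matrix.

\begin{theorem}\label{tm:sur}
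Let $1/N\le\rho\le1$. Let $r\ge2$ if the rates are known and $r\ge3$ otherwise. In every model,
\[
\E\max_j\big|\lambda_j(\widehat\bA/p)-\lambda_j(\bA/p)\big|^2\le K\rho^{1/9},
\]
and for every pattern with $k$ edges and $\Delta\le r$,
\[
\E\{C(\widehat\bA)-C(\bA)\}^2\le K\rho^{\gamma},\qquad\gamma=10^{-k}.
\]
\end{theorem}

The network $\widehat\bA$ does not depend on the pattern. By Theorem~\ref{tm:imp}, it cannot in general be close to $\bA$ in operator norm or in cut distance. The proof instead constructs an approximate change of basis between the two matrices.

\subsection{Confidence intervals under vertex-driven noise}

Expanding the product in (\ref{eq:Chat}) gives $\widehat C=\Psi(U)$. Here the vector $U$ lists, for each $F\subseteq E(H)$, the average of $\prod_{e=\{u,w\}\in F}Y^{(s(e))}_{i_u,i_w}$ over distinct $i_1,\ldots,i_v$, together with $\hat m$ if the rates are unknown. The function $\Psi$ is smooth and does not depend on $p$.

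Symmetrizing, write $U$ as the average, over all sets $I$ of $v$ vertices, of a bounded vector $h_I$ computed from the data within $I$. Let $U^{(i)}$ be the average of $h_I$ over the sets containing $i$, and put
\[
\hat\sigma^2=\frac{v^2}{p}\sum_{i=1}^p\big\{\nabla\Psi(U)^\T(U^{(i)}-U)\big\}^2 .
\]
This is a form of the vertex jackknife, which Lin, Lunde and Sarkar (2020) studied for graphon models. In our setting $\bA$ is fixed.

\begin{theorem}\label{tm:ci}
Let $r\ge r_1$ and $z>0$, and let $\Phi$ be the standard normal distribution function. With the infimum taken over the models satisfying Assumption {\rm\ref{as:2}},
\[
\liminf_{p\to\infty}\ \inf\ \mathbb{P}\big\{|\widehat C-C|\le z(\hat\sigma+p^{-1/5})p^{-1/2}\big\}\ge2\Phi(z)-1 .
\]
\end{theorem}

The interval has length $O(p^{-1/2})$, which is the order of the minimax error. It is conservative in general, because $\hat\sigma^2$ also reflects true differences between vertices. The term $p^{-1/5}$ is there to cover degenerate cases such as independent errors.

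\subsection{Weaker dependence}

The condition $\rho\ge c_1/p$ in Theorem~\ref{tm:main} cannot be relaxed.

\begin{proposition}\label{pn:weak}
Let $p\rho\to0$. Let $r\ge2$ if the rates are known and $r\ge3$ otherwise. Then $R_p\to0$ for every pattern.
\end{proposition}

\section{Discussion}

When errors are independent, the number of replicates can be chosen without regard to the summaries that will be reported. Once vertex effects are present, each replicate gives access to one more unit of degree. The size of the subgraph plays no part in this. A cycle of any length, or the whole spectrum, needs fewer replicates than a star with four edges. For the summaries most often reported, three replicates remain sufficient, provided that they are combined as in (\ref{eq:Chat}).

Several questions remain. In the single case $r=r_0<r_1$ we have shown a polynomial rate but have not found the optimal exponent, and our estimator for that case requires a search over graphs. Our bounds concern absolute error, so they are informative mainly for dense networks. Finally, we have kept the assumptions that the marginal error rates are constant and that different replicates are independent.

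\section*{Appendix}

\subsection*{Two useful inequalities}

Put $\xi_s=(\bY^{(s)}-\E\bY^{(s)})/(\kappa p)$. This equals $x_s-a$ when $x_s$ is formed with the true rates.

\begin{lemma}\label{la:var}
Under Assumption {\rm\ref{as:1}}, if the pair of matrices $(L,R)$ is independent of $\bY^{(s)}$, then
$\E(\|L\xi_sR\|_\F^2\mid L,R)\le\kappa^{-2}\rho\|L\|_\F^2\|R\|_\F^2$.
\end{lemma}

\noindent{\it Proof.} For vectors $f$ and $g$, the coefficient of $Y^{(s)}_{i,j}$ in $f^\T\xi_sg$ is $(f_ig_j+f_jg_i)/(\kappa p)$. Hence
\[
\E(f^\T\xi_sg)^2\le\frac{2\rho N|f|^2|g|^2}{\kappa^2p^2}\le\kappa^{-2}\rho|f|^2|g|^2.
\]
Sum over the rows $f$ of $L$ and the columns $g$ of $R$. \hfill$\Box$

\medskip
Let $F$ be a simple graph whose edges are numbered $1,\ldots,k$. For symmetric matrices $M_1,\ldots,M_k$, let $t_F[M_1,\ldots,M_k]$ be the average of $\prod_{e=\{u,w\}}pM_e(i_u,i_w)$ over all labellings of $V(F)$ by $\{1,\ldots,p\}$. Thus $t_F[a,\ldots,a]=t_F(\bA)$. We use the standard counting inequality
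\begin{equation}\label{eq:count}
|t_F[M_1,\ldots,M_k]|\le\|M_e\|_\op\prod_{e'\ne e}\max_{i,j}|pM_{e'}(i,j)|\,.
\end{equation}
To see it, fix the labels of all vertices outside $e$. The remaining average is $p^{-1}f^\T M_eg$ times the factors disjoint from $e$, where $f$ and $g$ collect the other factors at the two ends of $e$.

\subsection*{Proof of Theorem \ref{tm:imp}}

\emph{Step 1: one vertex.} Let $n=r+1$. Since $\beta>0$, we can choose $q<1$ with $q\ge1-\epsilon/8$ and $\alpha+\kappa/q^2\le1$. Write $[w]$ for the point mass at $w\in\{0,1\}^n$ and $e_\ell$ for the $\ell$-th unit vector. For $z\in\{0,1\}^n$ and real $\theta$, define the signed measure
\[
\nu_{z,\theta}=(q-\theta)[z]+\theta\sum_{\ell=1}^n[z_\ell e_\ell]+(1-q-r\theta)[0]\,.
\]
For $0\le\theta\le(1-q)/r$ it is a probability measure with mean $qz$. Fix distinct $\theta_0,\ldots,\theta_r$ in this interval. The product measure $\nu_{z,\theta}^{\otimes r}$ is a polynomial of degree at most $r$ in $\theta$. Lagrange extrapolation therefore gives numbers $\omega_0,\ldots,\omega_r$ with sum $1$ such that
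\[
\sum_j\omega_j\nu_{z,\theta_j}^{\otimes r}=\nu_{z,q}^{\otimes r}\quad\text{for all }z.
\]
At $\theta=q$ the term $[z]$ disappears. Since $[z_\ell e_\ell]=z_\ell[e_\ell]+(1-z_\ell)[0]$, the measure $\nu_{z,q}$ is affine in $z$. Thus $\nu_{z,q}^{\otimes r}$ has degree at most $r<n$ in $z$.

Write $|z|=\sum_\ell z_\ell$. The sum $\sum_z(-1)^{n-|z|}\prod_{\ell\in I}z_\ell$ equals $1$ if $I=\{1,\ldots,n\}$ and $0$ otherwise. Consequently
\begin{equation}\label{eq:null}
\sum_{z,j}(-1)^{n-|z|}\omega_j\,\nu_{z,\theta_j}^{\otimes r}=0\,.
\end{equation}

Let $\Lambda$ be a law with full support on the pairs $(z,\theta_j)$ that gives mass at least $1-\epsilon/2$ to $z=(1,\ldots,1)$. For small $\zeta>0$,
\[
\Lambda^\pm(z,\theta_j)=\Lambda(z,\theta_j)\pm\zeta(-1)^{n-|z|}\omega_j
\]
are probability measures that give this event mass at least $1-\epsilon$. Let $\mu_d^\pm$ be the mean of $(|z|/n)^d$ under $\Lambda^\pm$. Expanding $|z|^d$ shows that $\mu_d^+-\mu_d^-$ is $2\zeta n^{-d}$ times the number of surjections from a $d$-set onto an $n$-set. This is zero for $d\le r$ and positive for $d>r$.

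\emph{Step 2: the network.} Under $\Pi^\pm$, draw labels $(z_i,\vartheta_i)$, $i\le p$, independently from $\Lambda^\pm$. Independently draw indices $\ell(i,j)$, one for each ordered pair, independent and uniform on $\{1,\ldots,n\}$. Set
\[
A_{i,j}=B_{i,j}\,z_{i,\ell(i,j)}\,z_{j,\ell(j,i)}\,.
\]
Given these variables, $\bY$ has the following law. Draw $W_i\sim\nu_{z_i,\vartheta_i}$ independently, and then draw the $Y_{i,j}$, $i<j$, independently with success probabilities
\[
\alpha+\kappa q^{-2}B_{i,j}\,W_{i,\ell(i,j)}\,W_{j,\ell(j,i)}\,.
\]
Then $\E Y_{i,j}=\alpha+\kappa A_{i,j}$, which is (\ref{eq:marg}), and Assumption~\ref{as:2} holds. Two distinct entries sharing the vertex $i$ are independent given $W_i$, and their conditional means have variance at most $1-q$. Hence the covariance matrix has absolute row sums at most $1/4+2(p-2)(1-q)\le\epsilon N/p$. This proves (a).

The data are generated by one and the same kernel from the indices $\ell(i,j)$ and the vectors $(W_i^{(1)},\ldots,W_i^{(r)})$. These vectors are independent across $i$ and independent of the indices. By (\ref{eq:null}) they have the same law under both priors. This proves (b).

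For an injective labelling of $F$, the indices $\ell(i,j)$ involved are independent. So the prior mean of $\prod A_{i_u,i_w}$ is $\prod B_{i_u,i_w}\prod_u\mu^\pm_{\deg(u)}$. Labellings with disjoint ranges give independent terms, whence $t_F(\bA)$ has prior variance $O(1/p)$. Noninjective labellings contribute $O(1/p)$. This proves (c). \hfill$\Box$

\subsection*{Proof of Proposition \ref{pn:rates}}

Replace the factors in $\hat m_d$ by their means, one at a time. Each difference is an average of $Y^{(s)}_{i,j}-\E Y^{(s)}_{i,j}$ with weights that lie in $[0,1]$ and are independent of $\bY^{(s)}$. Assumption~\ref{as:1} gives $\E(\hat m_d-m_d)^2\le d^2\rho$. Since $\Gamma$ is Lipschitz, the first claim follows.

For the second claim, let the $A_{i,j}$ be independent Bernoulli$(w)$ variables, with $w$ near $1/2$. Take independent errors with
\[
\alpha=\frac12-\frac13\sqrt{\frac w{1-w}}\,,\qquad1-\beta=\frac12+\frac13\sqrt{\frac{1-w}w}\,.
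\]
Then $\kappa\ge2/3$, and the model is admissible with probability tending to one. The pairs $(Y^{(1)}_{i,j},Y^{(2)}_{i,j})$ are independent, with means $1/2$ and covariance $1/9$, so their law does not depend on $w$. On the other hand, $C$ converges in probability to $w^{k_1}(1-w)^{k-k_1}$, where $k_1=\sum_e\tau_e$. Choose two values of $w$ with different limits. Under one of the two priors, any estimator misses $C$ by a third of the gap with probability at least $1/2-o(1)$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:col}}

\emph{Upper bound.} The estimator is uniformly Lipschitz in the rates substituted into it. By Proposition~\ref{pn:rates} we may therefore use the true rates.

In (\ref{eq:Chat}), replace $\bX^{(s(e))}$ by $\bA$ one edge at a time. Consider the difference created at $e=\{u,w\}$, and fix the labels of the other $v-2$ vertices. The factors from edges disjoint from $e$ are bounded and do not depend on $(i_u,i_w)$. The factors from edges meeting $e$ have product $f(i_u)g(i_w)$, where $f$ and $g$ are bounded. Because the colouring is proper, $(f,g)$ is independent of $\bY^{(s(e))}$.

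Set $f$ and $g$ to zero at the fixed labels. Since $\xi_{s(e)}$ has zero diagonal, the average over $(i_u,i_w)$ is at most $Kp^{-1}|f^\T\xi_{s(e)}g|$ in absolute value. By Lemma~\ref{la:var}, its $L^2$ norm is at most $K\sqrt\rho$. Minkowski's inequality, applied over the fixed labels and the $k$ edges, gives the bound.

Under Assumption~\ref{as:2}, edges of one colour are vertex-disjoint. So all factors in a term of (\ref{eq:Chat}) are independent, and $\widehat C$ is unbiased when the true rates are used.

\emph{Lower bound.} It is enough to treat known rates. By coupling two Erd\H{o}s--R\'enyi graphs, choose $\bA^0\le\bA^1$ with edge densities in $[1/4,3/4]$ and $|C(\bA^1)-C(\bA^0)|\ge c$. Partition the pairs into $n\le3/\rho$ blocks of size at most $\rho N$. For $u\in\{0,1\}^n$, let $\bA^u$ agree with $\bA^{u_\ell}$ on block $\ell$, and put $\phi(u)=C(\bA^u)$.

In each replicate, independently for each block, report all ones with probability $\alpha$, all zeros with probability $\beta$, and the truth otherwise. These models are admissible.

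Let the $u_\ell$ be independent Bernoulli$(\theta)$ variables. Let $\mathcal F$ reveal the noise variables and every $u_\ell$ whose block was reported truthfully at least once. The data are $\mathcal F$-measurable. The set $Z$ of unrevealed coordinates is independent of $u$ and contains each $\ell$ with probability $h=(\alpha+\beta)^r$. Let $\partial_\ell\phi$ be the change in $\phi$ when $u_\ell$ is switched from $0$ to $1$. The inequalities of Bessel, Jensen and Cauchy--Schwarz give, in turn,
\begin{align*}
R_p\ge\E\Var(\phi\mid\mathcal F)&\ge\theta(1-\theta)\,\E\sum_{\ell\in Z}\{\E(\partial_\ell\phi\mid\mathcal F)\}^2\\
&\ge h\theta(1-\theta)\sum_\ell(\E\partial_\ell\phi)^2
\ge\frac{h\theta(1-\theta)}n\Big(\frac{d}{d\theta}\E\phi\Big)^2,
\end{align*}
where we used $d\,\E\phi/d\theta=\sum_\ell\E\partial_\ell\phi$. Integrating the resulting bound on the derivative over $(0,1)$ yields $c\le\pi(nR_p/h)^{1/2}$. Hence $R_p\ge c\rho$ for a new constant $c$.

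For Assumption~\ref{as:2}, use instead the $p-1$ blocks $\{(i,j):j>i\}$, $i<p$. The noise is then vertex-driven, and the same argument gives $c/p$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:sur}}

The matrices $J,a,b,x_s$ have entries bounded by $K/p$. Any product of boundedly many of them therefore has Frobenius norm at most $K$ and rows of length at most $Kp^{-1/2}$. We use two properties of $S$.
\begin{itemize}
\item[(S1)] Multiplying the $s$-th argument on the right by $R$ applies to the array a linear map of norm at most $\|R\|_\op$.
\item[(S2)] If all arguments other than $M_s$ have rows of length at most $Kp^{-1/2}$, then
\[
\|S(M_1,\ldots,M_d)\|_\F\le Kp^{-1/2}\sum_i|M_s(i,\cdot)|\le K\|M_s\|_\F\,.
\]
\end{itemize}

\begin{lemma}\label{la:D}
Under the conditions of Theorem {\rm\ref{tm:sur}}, $\E D(a)^2\le K\rho$.
\end{lemma}

\noindent{\it Proof.} Substituting estimated rates changes $D(a)$ by at most $K(|\hat\alpha-\alpha|+|\hat\beta-\beta|)$, so we may use the true rates. Lemma~\ref{la:var} then handles (\ref{eq:D1}). The difference in (\ref{eq:D2}) is the sum over $s\le d$ of
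\[
S(ay_1,\ldots,ay_{s-1},\xi_sy_s,x_{s+1}y_{s+1},\ldots,x_dy_d)\,.
\]
By (S1), we may remove the factors $y_t$, $t\ne s$, at the cost of a constant. The remaining array is a rearrangement of $L\xi_sy_s$, where
\[
L\big((j_t)_{t\ne s},\,i\big)=p^{d/2-1}\prod_{t<s}a(i,j_t)\prod_{t>s}x_t(i,j_t)\,.
\]
Here $\|L\|_\F^2\le p^{d-2}\cdot p\cdot(K/p)^{d-1}$ is bounded, and $(L,y_s)$ is independent of $\bY^{(s)}$. Lemma~\ref{la:var} applies again. \hfill$\Box$

\medskip
The rest of the argument is deterministic.

\begin{lemma}\label{la:rigid}
Let $r\ge2$ and $0<\epsilon\le1$. Suppose that $a=\bA/p$ and $b=\bB/p$ satisfy $D(a)\le\epsilon$ and $D(b)\le\epsilon$. Then $\max_j|\lambda_j(a)-\lambda_j(b)|\le K\epsilon^{1/9}$. Moreover, if $F$ has $k$ edges and maximum degree at most $r$, then $|t_F(\bA)-t_F(\bB)|\le K\epsilon^{\gamma}$ with $\gamma=10^{-k}$.
\end{lemma}

\noindent{\it Proof.} Write $M\approx M'$ if $\|M-M'\|_\F\le K\epsilon$. By (\ref{eq:D1}), we may interchange $x_s$ and $a$ inside a product whenever both neighbouring factors belong to $\{J,a\}\cup\{x_t:t\ne s\}$. The same rule holds with $b$ in place of $a$ throughout. We never alter a factor that has $a$ on one side and $b$ on the other.

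\emph{Step 1: the spectrum.} Put $G=bx_2x_1a$. The rule gives
\[
Ga^2\approx bx_2x_1ax_1a\approx bx_2x_1x_2x_1a\approx bx_2bx_2x_1a\approx b^2G
\]
and then
\[
GaG^\T=(Ga^2)x_1x_2b\approx b^3x_2x_1ax_1x_2b\approx b^3x_2x_1x_2x_1x_2b\approx b^9 .
\]
The first relation will match the absolute values of the eigenvalues, and the second will match their signs.

Let $\eta=K_1\epsilon^{1/9}$ for a large constant $K_1$, and let $\theta\ge2\eta$. Let $P$ be the spectral projection of $b$ for $[\theta,\infty)$, and let $Q$ be that of $a$ for $\{|\lambda|<\theta-\eta\}$. In eigenbases of $b$ and $a$, the matrix $b^2G-Ga^2$ is obtained by multiplying each entry of $G$ by $\mu^2-\lambda^2$, where $\mu$ and $\lambda$ are the corresponding eigenvalues. On the block $PGQ$ this multiplier is at least $\eta^2$. Hence $\|PGQ\|_\F\le K\epsilon\eta^{-2}$.

For every unit vector $f$ in the range of $P$, it follows that
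\[
f^\T G\,a(I-Q)\,G^\T f\ge\eta^9-K\epsilon-K\epsilon^2\eta^{-4}>0
\]
if $K_1$ is large enough. So $a(I-Q)$ is positive definite on a subspace of dimension ${\rm rank}(P)$, and it has at least that many positive eigenvalues. All of these are at least $\theta-\eta$. We conclude that $\lambda_j(b)\ge2\eta$ implies $\lambda_j(a)\ge\lambda_j(b)-\eta$.

The same argument, with $P$ the projection for $(-\infty,-\theta]$, shows that $\lambda_j(b)\le-2\eta$ implies $\lambda_j(a)\le\lambda_j(b)+\eta$. Both statements also hold with $a$ and $b$ exchanged. Together they give $|\lambda_j(a)-\lambda_j(b)|\le4\eta$ for all $j$.

\emph{Step 2: densities for $r=2$.} The function $t_F$ is multiplicative over components, and these are paths and cycles. For a cycle of length $n\ge3$, $t_F(\bA)=\sum_j\lambda_j(a)^n$. We have $\sum_j\lambda_j(a)^2\le1$, and likewise for $b$. Also $|\lambda^n-\mu^n|\le n|\lambda-\mu|(\lambda^2+\mu^2)$ on $[-1,1]$. Step 1 therefore bounds the difference by $K\epsilon^{1/9}$. For a path with $n$ edges, an alternating product of $n$ factors gives
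\[
t_F(\bA)J=Ja^nJ\approx Jx_1x_2x_1\cdots J\approx Jb^nJ=t_F(\bB)J\,.
\]

\emph{Step 3: a change of basis for $r\ge3$.} Put $T=b^2x_1a$. For $s\ne t$, the rule gives
\[
b^2x_ta\approx bx_sx_ta\approx bx_sa^2 .
\]
With three indices available, these relations link all the matrices $b^2x_ta$ and $bx_sa^2$ with $s,t\le3$. Each of them, and each $bx_sx_ta$ with $s\neq t$, is therefore $\approx T$. It follows that
\begin{equation}\label{eq:T}
bT\approx b^2x_1a^2=Ta,\qquad TT^\T\approx bx_1a^4x_1b\approx bx_1x_2x_1x_2x_3x_1b\approx b^8 .
\end{equation}
By (\ref{eq:D2}), $S(ay_1,\ldots,ay_d)\approx S(by_1,\ldots,by_d)$. Multiply every argument on the right by $x_1a$. Since $y_s$ is $x_2$ or $x_3$, we have $ay_sx_1a\approx a^4$ and $by_sx_1a\approx T$. By (S1) and (S2),
\begin{equation}\label{eq:star}
S(a^4,\ldots,a^4)\approx S(T,\ldots,T)\qquad\text{for any number }d\le r\text{ of arguments}.
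\end{equation}

\emph{Step 4: densities for $r\ge3$.} We may assume that $F$ has no isolated vertices. Let $\eta\in(0,1]$. For $e=1,\ldots,k$, put
\[
\eta_e=\eta^{8^{e-1}},\qquad g_e(\lambda)=\frac{\lambda}{\lambda^8+\eta_e^8}\,.
\]
Then
\begin{equation}\label{eq:g}
|g_e|\le\eta_e^{-7},\quad|g_e'|\le7\eta_e^{-8},\quad|\lambda^8g_e(\lambda)-\lambda|\le\eta_e,\quad\eta_e\prod_{e'<e}\eta_{e'}^{-7}=\eta\,.
\end{equation}
Define $M_e=a^4g_e(a)a^4$ and $M'_e=Tg_e(a)T^\T$.

Place the array $S(T,\ldots,T)$, with $\deg(u)$ arguments, at each vertex $u$ of $F$. Place the matrix $g_e(a)$ on each edge $e$, and sum the product over the indices of all half-edges. The result is exactly $t_F[M_1',\ldots,M_k']$. With $a^4$ in place of $T$, it is $t_F[M_1,\ldots,M_k]$.

Such a sum is bounded by the product of the Frobenius norms of the arrays and the operator norms of the matrices. Indeed, absorb each matrix into one of its endpoints, and then merge the vertices one at a time, using Cauchy--Schwarz on the shared indices. Changing one vertex at a time by means of (\ref{eq:star}), we obtain
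\begin{equation}\label{eq:swap}
|t_F[M_1,\ldots,M_k]-t_F[M_1',\ldots,M_k']|\le K\epsilon\prod_e\eta_e^{-7}\le K\epsilon\eta_k^{-9}.
\end{equation}

The entries of $pM_e$ and $pM_e'$ are at most $K\eta_e^{-7}$ in absolute value, and $\|M_e-a\|_\op\le\eta_e$. Comparing entries in eigenbases of $b$ and $a$ gives
\[
\|Tg_e(a)-g_e(b)T\|_\F\le7\eta_e^{-8}\|Ta-bT\|_\F\,.
\]
Together with (\ref{eq:T}), this yields $\|M_e'-g_e(b)b^8\|_\F\le K\epsilon\eta_e^{-8}$. Hence $\|M_e'-b\|_\op\le\eta_e+K\epsilon\eta_e^{-8}$. Now
\[
t_F[M'_1,\ldots,M'_k]-t_F(\bB)=\sum_{e=1}^kt_F[M_1',\ldots,M_{e-1}',M_e'-b,b,\ldots,b]\,.
\]
By (\ref{eq:count}) and (\ref{eq:g}), this is at most $K(\eta+\epsilon\eta_k^{-9})$ in absolute value. In the same way, $|t_F[M_1,\ldots,M_k]-t_F(\bA)|\le K\eta$. Combining these bounds with (\ref{eq:swap}) gives
\[
|t_F(\bA)-t_F(\bB)|\le K\big(\eta+\epsilon\,\eta^{-9\cdot8^{k-1}}\big)\,.
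\]
Since $1+9\cdot8^{k-1}\le10^k$, the choice $\eta=\epsilon^\gamma$ proves the lemma. \hfill$\Box$

\medskip
By definition, $D(\widehat\bA/p)\le D(a)$. Lemma~\ref{la:rigid} therefore bounds the two errors in Theorem~\ref{tm:sur} by $KD(a)^{1/9}$ and $KD(a)^\gamma+K/p$. These bounds are trivial when $D(a)>1$. Lemma~\ref{la:D}, Jensen's inequality and $p^{-2}\le\rho$ complete the proof. \hfill$\Box$

\subsection*{Proof of Theorem \ref{tm:ci}}

Consider any sequence of models. Put $g=\nabla\Psi(\E U)$ and $\sigma^2=p\Var(g^\T U)$. We have $\Gamma(m)=(\alpha,\beta)$, and $\Psi$ is linear in the coordinates other than $\hat m$. The unbiasedness in Theorem~\ref{tm:col} thus gives $\Psi(\E U)=C$. Terms $h_I$ with disjoint index sets are independent, so $\E|U-\E U|^2=O(1/p)$ and
\[
\sqrt p\,(\widehat C-C)=\sqrt p\,g^\T(U-\E U)+O_p(p^{-1/2})\,.
\]
Only a fraction $O(p^{-2})$ of the pairs $(I,I')$ have $|I\cap I'|\ge2$. Hence
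\[
\frac{v^2}p\sum_i\Var(g^\T U^{(i)})=p\binom pv^{-2}\sum_{I,I'}|I\cap I'|\,{\rm Cov}(g^\T h_I,g^\T h_{I'})=\sigma^2+O(1/p)\,.
\]
The matrix $p^{-1}\sum_iU^{(i)}U^{(i)\T}$ is an average of bounded terms, each involving at most $2v-1$ vertices. Each term shares a vertex with a fraction $O(1/p)$ of the others, so the entries of the matrix have variance $O(1/p)$. Since $U=p^{-1}\sum_iU^{(i)}$, we obtain
\[
\hat\sigma^2=\sigma^2+\frac{v^2}p\sum_i\{g^\T(\E U^{(i)}-\E U)\}^2+O_p(p^{-1/2})\,.
\]
In particular, $\hat\sigma+p^{-1/5}\ge\sigma$ with probability tending to one.

Along a subsequence on which $\sigma\le p^{-2/9}$, Chebyshev's inequality gives $\sqrt p\,(\widehat C-C)=o_p(p^{-1/5})$, and the coverage tends to one.

Along a subsequence on which $\sigma>p^{-2/9}$, we use Theorem 2 of Janson (1988). It states that a sum of $n$ variables bounded by $L$, with standard deviation $\sigma$ and a dependency graph of maximum degree $M$, is asymptotically normal if $(n/M)^{1/j}ML/\sigma\to0$ for some integer $j\ge3$. For $\sqrt p\,g^\T U$ we have $n=\binom pv$, $M\asymp n/p$ and $L=O(\sqrt p/n)$. With $j=4$, the quantity is $O(p^{-1/4}/\sigma)$, which tends to zero. Thus $\sqrt p\,(\widehat C-C)/\sigma$ is asymptotically standard normal, and the claim follows. \hfill$\Box$

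\subsection*{Proof of Proposition \ref{pn:weak}}

We may assume that $\rho\ge1/N$. Put $\eta=\rho^{1/8}$. Let $P$ project onto the span of the constant vector and the eigenvectors of $\bY^{(1)}/p$ whose eigenvalues exceed $\eta$ in absolute value. Then ${\rm rank}(P)\le1+\eta^{-2}$. Since $a+\xi_1=\kappa^{-1}(\bY^{(1)}/p-\alpha J+\alpha I/p)$,
\[
\|(I-P)a\|_\op^2\le\|(I-P)a^2\|_\op\le K(\eta+p^{-1})+\|\xi_1a\|_\F\,.
\]
Lemma~\ref{la:var} gives $\E\|\xi_1a\|_\F^2\le Kp\rho$ and $\E\|P\xi_2P\|_\F^2\le K\rho^{1/2}$. Also $\|a-PaP\|_\op\le2\|(I-P)a\|_\op$. Hence $\|Px_2P-a\|_\op\to0$ in probability, uniformly over the models. By Proposition~\ref{pn:rates}, this remains true when $x_2$ is formed with estimated rates.

Choose an adjacency matrix $\bB$ that minimizes $\|\bB/p-Px_2P\|_\op$. Then $\|\bB/p-a\|_\op\to0$ in probability, and (\ref{eq:count}) shows that the bounded estimator $C(\bB)$ is uniformly consistent. \hfill$\Box$

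\subsection*{Proof of Theorem \ref{tm:main}}

Part (iii) is Theorem~\ref{tm:col}. Part (ii) follows from Theorem~\ref{tm:sur} if $r\ge2$. If $r=1\ge r_0$, then $\Delta=\chi'=1$ and part (iii) applies.

For part (i), Proposition~\ref{pn:rates} covers unknown rates with $r\le2$, and its proof uses only independent errors. It remains to treat $r<\Delta$, for which we may suppose the rates known. Taking complements exchanges $\alpha$ with $\beta$, $\tau_e$ with $1-\tau_e$, and $\delta$ with $1-\delta$. So we may assume that $\beta>0$.

Apply Theorem~\ref{tm:imp} with $\epsilon=\min(c_1,1/10)$. Take for $\bB$ a sequence of graphs with $t_F(\bB)\to w^{|E(F)|}$ for all $F$, such as typical Erd\H{o}s--R\'enyi graphs. Under $\Pi^\pm$, the density $C$ converges in probability to a polynomial in $w$ of degree $k$. Up to a common sign, the two leading coefficients are $\prod_{u\in V(H)}\mu^\pm_{\deg(u)}$, and these differ because $\Delta>r$.

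Choose $w\in[0.4,0.6]$ at which the two polynomials differ. Under both priors, $\delta$ converges in probability to $w(\mu_1^+)^2\in(1/4,3/4)$, so the model is admissible with probability tending to one. The data have the same law under the two priors. Hence, under one of them, any estimator misses $C$ by a third of the gap with probability at least $1/2-o(1)$. All the models used satisfy Assumption~\ref{as:2}. This proves (i) and the final assertion of the theorem. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. {\it Journal of Machine Learning Research}, 18, 2025--2057.
\item Cai, J.-Y., F\"urer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. {\it Combinatorica}, 12, 389--410.
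\item Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. {\it Journal of the American Statistical Association}, 117, 361--374. arXiv:1803.02488.
\item Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. {\it Journal of Econometrics}, 50, 273--295.
\item Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. {\it Annals of Probability}, 16, 305--312.
\item Li, W., Sussman, D. L. and Kolaczyk, E. D. (2020). Estimation of the epidemic branching factor in noisy contact networks. arXiv:2002.05763.
\item Lin, Q., Lunde, R. and Sarkar, P. (2020). On the theoretical properties of the network jackknife. {\it Proceedings of the 37th International Conference on Machine Learning}.
\item Lov\'asz, L. (2012). {\it Large Networks and Graph Limits}. American Mathematical Society.
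\item MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.
\item McGinley, W. G. and Sibson, R. (1975). Dissociated random variables. {\it Mathematical Proceedings of the Cambridge Philosophical Society}, 77, 185--188.
\item Roberson, D. E. (2022). Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
\item Teicher, H. (1963). Identifiability of finite mixtures. {\it Annals of Mathematical Statistics}, 34, 1265--1269.
\item Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. {\it Diskretnyi Analiz}, 3, 25--30.
\end{list}

\end{document}
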